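\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\DegP}{\mathrm{DegP}}
\newcommand{\MD}{\mathrm{MinDegInterp}}
\newcommand{\RF}{f_{\mathrm{RF}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Min-Degree Bias, Random Features and Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Abbe, Bengio, Lotfi and Rizk
on \emph{generalization on the unseen (GOTU)}: a wide random features model,
trained on a sparse Boolean function with part of the domain withheld, learns
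the \emph{min-degree interpolator} up to an error that vanishes as the
dimension $d$ grows. Following the least interpolation scheme of de Boor and
Ron, we row-reduce the sparse functions that vanish on the unseen domain. In
the resulting basis, the learned function and the min-degree interpolator solve
two invertible linear systems of fixed size whose matrices differ by $O(1/d)$.
The proof is self-contained and has two by-products: (1) the error is $O(1/d)$,
and this rate is sharp; (2) the activation needs neither continuity nor a
fourth moment.
\end{abstract}

\section{Introduction}

When a region of the input space never appears in training, the predictions
made there are decided by the implicit bias of the learner. \citet{ablr}
identified this bias for sparse Boolean targets. Their main theorem (Theorem~3.8
in the conference version) says that a random features model selects,
asymptotically, the interpolator with the least Fourier mass in the top degree,
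then the least in the next degree, and so on. This is the theorem that we
reprove. Their separate results on linear networks and length generalization
are not treated here.

The original proof follows a minimization problem through two limits, first in
the width and then in the dimension. It expresses the norm of the weights by a
pseudo-inverse, passes the minimizer to the limit, shows that the limit ignores
the irrelevant coordinates, and finally lets a weighted norm degenerate into a
lexicographic order. We instead write down the two interpolators and check each
of them by Pythagoras' theorem. Both checks come from the same fact: a function
that vanishes on the unseen domain is orthogonal to a function that vanishes on
the seen domain.

\subsection{Main Contributions}
\begin{enumerate}
\item We prove the full random features theorem (Theorem~\ref{thm:main}) from
Gaussian elimination, the law of large numbers and the continuity of matrix
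inversion. No pseudo-inverse, weighted norm or limit of minimization problems
appears. The existence of an interpolating model, the sparsity of its limit
and the uniqueness of the min-degree interpolator all come with the
construction.
\item We read off from the same proof:\\
(i) the rate $O(1/d)$, under weaker assumptions (Remark~\ref{rem:assumptions});\\
(ii) the sharpness of this rate, and a necessary and sufficient condition for
the min-degree bias (Remark~\ref{rem:sharp}).
\end{enumerate}
The change of basis that we use is borrowed from approximation theory
\citep{br90,br92,schaback}. Section~\ref{sec:related} says what is taken from
where.

\section{The GOTU Setting}

Let $\Omega=\{\pm1\}^d$. The learner receives the values of a target
$f\colon\Omega\to\R$ on the whole seen domain $\U^c=\Omega\setminus\U$, and
none on the unseen domain $\U$. An \emph{interpolator} is any function on
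$\Omega$ that equals $f$ on $\U^c$. The numbered definitions below are those of
\citet{ablr}.

\begin{definition}[Sparse setting]\label{def:sparse}
Let $P\le d$. The target and the unseen domain have the form
\[
f(x)=h(x_1,\dots,x_P),\qquad \U=\U^*\times\{\pm1\}^{d-P},
\]
where $h\colon\{\pm1\}^P\to\R$ and $\U^*\subsetneq\{\pm1\}^P$.
\end{definition}

Using the first $P$ coordinates is only a matter of labeling. We call a function
\emph{latent} if it depends only on $x_1,\dots,x_P$, and we then also view it as
a function on $\{\pm1\}^P$. The seen patterns, i.e., the elements of
$\{\pm1\}^P\setminus\U^*$, are denoted by $s_1,\dots,s_n$.

\section{Results}

\subsection{Preliminaries}

\paragraph{Fourier-Walsh Expansion}
For $u,v\colon\Omega\to\R$, let $\ip uv=2^{-d}\sum_x u(x)v(x)$ and
$\|u\|^2=\ip uu$. The monomials $\chi_T(x)=\prod_{i\in T}x_i$, $T\subseteq[d]$,
form an orthonormal basis. We write $\hat u(T)=\ip{u}{\chi_T}$ and
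$u^{=k}=\sum_{|T|=k}\hat u(T)\chi_T$. The degree of $u\ne0$ is the largest $k$
with $u^{=k}\neq0$. The latent functions are spanned by the $\chi_T$ with
$T\subseteq[P]$.

\begin{definition}[Min-degree interpolator]
The degree-profile of $u$ is
\[
\DegP(u)=\big(\|u^{=d}\|^2,\|u^{=d-1}\|^2,\dots,\|u^{=0}\|^2\big).
\]
Degree-profiles are compared lexicographically. The min-degree (MD)
interpolator $\MD(f,\U)$ is the interpolator with the smallest degree-profile.
\end{definition}

\begin{definition}[Random features model]
A random feature is a function $\phi(x)=\sigma(w\cdot x+b)$, where $b$ and the
$d$ coordinates of $w$ are independent $\mathcal N(0,1/d)$ variables. Given
independent copies $\phi_1,\phi_2,\dots$ of $\phi$, the model of width $N$ with
weights $a\in\R^N$ is
\[
\RF(a)=\frac1{\sqrt N}\sum_{i=1}^N a_i\phi_i .
\]
If some $\RF(a)$ is an interpolator, $\RF^{d,N}(\U)$ denotes the one with the
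smallest $\|a\|_2$.\footnote{This is the solution found by gradient descent or
flow on the squared loss started at $a=0$. The trajectory stays in the span of
the vectors $(\phi_i(x))_{i\le N}$, $x\in\U^c$, and the only interpolating
weight vector in this span is the shortest one.}
\end{definition}

\begin{definition}[Strongly expressive]
A continuous $\sigma\colon\R\to\R$ is strongly expressive up to $P$ if
(A1) $\E_{g\sim\mathcal N(0,2)}[\sigma(g)^4]<\infty$, and
(A2) $\E[\hat\phi(T)^2]=\Omega_d(d^{-|T|})$ whenever $|T|\le P$.
\end{definition}

\paragraph{Kernel Operators}
On the space of functions $\Omega\to\R$, consider the symmetric operators
\[
Ku=\E\big[\ip{\phi}{u}\,\phi\big],\qquad
K_Nu=\frac1N\sum_{i=1}^N\ip{\phi_i}{u}\,\phi_i .
\]
Since the coordinates of $w$ are exchangeable, $\E[\hat\phi(T)^2]$ depends only
on $d$ and $k=|T|$. We denote it by $\lambda_k$. Lemma~\ref{lem:spectrum} shows
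that $K$ is well defined and multiplies degree-$k$ monomials by $\lambda_k$,
and that $\lambda_k=\Theta(d^{-k})$ for $k\le P$.

\subsection{Main Theoretical Result}

\subsubsection{Proof Preview from an Example}

Let $f(x)=x_1x_2$ and withhold the pattern $(x_1,x_2)=(-1,-1)$. At infinite
width, the model learns the interpolator of the form $Ku$ with $u$ vanishing on
$\U$ (Lemma~\ref{lem:width}). The latent functions that vanish on $\U$ have the
basis
\[
1-x_1x_2,\qquad x_1+x_1x_2,\qquad x_2+x_1x_2 .
\]
Applying $K$ and rescaling gives
\[
1-\tfrac{\lambda_2}{\lambda_0}x_1x_2,\qquad
x_1+\tfrac{\lambda_2}{\lambda_1}x_1x_2,\qquad
x_2+\tfrac{\lambda_2}{\lambda_1}x_1x_2 .
\]
Up to $O(1/d)$, the model therefore fits the three seen patterns with the three
functions $1,x_1,x_2$. The result is $x_1+x_2-1$, the MD interpolator. The
general proof is the same computation, with Gaussian elimination supplying the
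basis.

\subsubsection{Result for the Random Features Model}

\begin{theorem}[\citealp{ablr}, with a rate]\label{thm:main}
Let $(f,\U)$ be as in Definition~\ref{def:sparse}, and let $\sigma$ be strongly
expressive up to $P$. Consider any $d$ for which $\lambda_0,\dots,\lambda_P$
are non-zero; by (A2), this includes all large $d$. Almost surely, the random
features model can interpolate the training data for all large $N$, and
\[
\RF^{d,N}(\U)\xrightarrow{\;N\to\infty\;}\MD(f,\U)+\epsilon_d .
\]
Here $\epsilon_d$ is a deterministic function of $x_1,\dots,x_P$, and
$\|\epsilon_d\|_\infty=O(\|h\|_\infty/d)$ as $d\to\infty$, with constants
depending only on $P$ and $\sigma$.
\end{theorem}

The almost sure statement implies the high-probability one of \citet{ablr}. As
the constants are uniform in $\U^*$ and $h$, the theorem also covers any bounded
sparsity $P=O_d(1)$.

\medskip\noindent\emph{Proof Sketch.}
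Take a basis $u_1,\dots,u_n$ of the latent functions vanishing on $\U$ whose
lowest-degree parts $p_1,\dots,p_n$ are linearly independent. Fitting the data
with the $p_j$ gives the MD interpolator (Lemma~\ref{lem:least}). Fitting the
data with the $Ku_j$ gives the infinite-width limit (Lemma~\ref{lem:width}).
After rescaling, $Ku_j$ equals $p_j+O(1/d)$ (Lemma~\ref{lem:spectrum}), so the
two fits differ by $O(1/d)$. Appendix~\ref{app:proofs} contains the complete
proof.

\begin{remark}[Weaker assumptions]\label{rem:assumptions}
It is enough that $\sigma$ is measurable, that
$\E_{g\sim\mathcal N(0,2)}[\sigma(g)^2]<\infty$, that
$\lambda_0,\dots,\lambda_P>0$ for large $d$, and that
$\rho_d=\max_{k<P}\lambda_{k+1}/\lambda_k$ tends to $0$. The error is then
$O(\rho_d\|h\|_\infty)$.
\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $P\ge1$. Under the first three assumptions of Remark~\ref{rem:assumptions},
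$\epsilon_d\to0$ for every $(h,\U^*)$ if and only if $\rho_d\to0$. For every
strongly expressive $\sigma$, some $(h,\U^*)$ has
$\|\epsilon_d\|_\infty=\Theta(1/d)$.
\end{remark}

\section{Related Literature}\label{sec:related}

Apart from the rate, Theorem~\ref{thm:main} is due to \citet{ablr}. We keep one
ingredient of their proof, the computation of the second moments of the Fourier
coefficients of a feature. It is reproved in Lemma~\ref{lem:spectrum} by their
symmetry argument. Their proof ends at the problem of minimizing
$\sum_k\|g^{=k}\|^2/\lambda_k$ over latent interpolators $g$, and infers the
convergence of its solution from the orders of magnitude of the weights without
further detail. That step is an instance of the convergence of weighted least
squares to layered least squares, established by \citet{vy} and quantified by
\citet{kt}. Our proof does not need this result. \citet{pba} treat non-Boolean
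inputs. They follow the scheme of \citet{ablr} for the limit in the width, and
their conclusions concern the degree rather than the degree-profile.

Interpolating by lowest-degree parts is the idea behind the \emph{least
interpolant} of \citet{br90,br92} for point sets in Euclidean space. See
\citet{deboor} for the construction of a suitable basis by Gaussian
elimination. \citet{schaback} works with such bases and proves that
interpolants by increasingly flat Gaussian kernels tend to the least
interpolant. Triangularizing and rescaling a basis of kernel translates is also
the principle of the RBF-QR algorithm \citep{fp}. What we add is the observation
that, in the Fourier-Walsh basis, the least interpolant is exactly the MD
interpolator (Lemma~\ref{lem:least}). Since $K$ is diagonal in this basis, the
analogue of the flat limit then reduces to the single identity~\eqref{eq:flat}.
Lastly, Lemma~\ref{lem:width} combines the kernel approximation by random
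features \citep{rr} with the usual representer argument \citep{kw}. None of the
results of these works is assumed in our proof.

\section{Conclusions and Future Directions}

We have seen that the min-degree bias of random features comes from two facts.
In high dimension, the kernel sends a latent function to a multiple of its
lowest-degree part, up to a small relative error. The lowest-degree parts of the
latent functions supported on the seen domain span the MD interpolators. Like
the original theorem, our result takes the width to infinity before the
dimension. Two questions are left open here: (1) how large the width must be as
a function of $d$, and (2) whether a similar change of basis explains the leaky
bias that \citet{ablr} observe in networks that learn their features.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for the Random Features Model}

We will twice use the standard fact that if a square matrix $A$ is invertible,
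then so is every $B$ close enough to $A$, and $B^{-1}=A^{-1}+O(\|B-A\|)$. The
first lemma describes $K$.

\begin{lemma}[The kernel is diagonal]\label{lem:spectrum}
We have $\E\|\phi\|^2<\infty$ and $K\chi_T=\lambda_{|T|}\chi_T$ for all
$T\subseteq[d]$. Moreover, $\lambda_k=\Theta(d^{-k})$ for $k\le P$.
\end{lemma}

\begin{proof}
For each $x$, the variable $w\cdot x+b$ is a centered Gaussian of variance
$1+1/d\in[1,2]$, so its density is at most $\sqrt2$ times that of
$\mathcal N(0,2)$. By Parseval's identity and (A1),
\[
\sum_{k=0}^d\binom dk\lambda_k=\E\|\phi\|^2
\le\sqrt2\;\E_{g\sim\mathcal N(0,2)}[\sigma(g)^2]<\infty .
\]
Hence $\lambda_k=O(d^{-k})$ for $k\le P$, and (A2) is the matching lower bound.
Next, $\ip{K\chi_T}{\chi_{T'}}=\E[\hat\phi(T)\hat\phi(T')]$. If $j$ lies in
exactly one of $T,T'$, then negating the $j$-th coordinate of $w$ preserves the
law of $\phi$ and negates $\hat\phi(T)\hat\phi(T')$. So this expectation is $0$
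for $T\neq T'$.
\end{proof}

We now construct the basis. The latent functions that vanish on $\U$ form a
space of dimension $n$. Write the Fourier coefficients of any basis of this
space as the rows of a matrix, with the columns sorted by nondecreasing degree,
and bring the matrix to row echelon form. Let $u_1,\dots,u_n$ be the functions
given by the new rows. Let $k_j$ be the degree of the pivot (the first monomial
with a non-zero coefficient) of $u_j$, and let $p_j=u_j^{=k_j}$. Then
\begin{equation}\label{eq:basis}
u_j=p_j+\sum_{k_j<k\le P}u_j^{=k},\qquad u_j=0\ \text{on }\U .
\end{equation}
The $p_j$ have distinct pivots, so they are linearly independent. As functions
on $\{\pm1\}^P$, the $u_j$ and $p_j$ are chosen from $\U^*$ alone and do not
depend on $d$.

\begin{lemma}[Lowest-degree parts give the MD interpolator]\label{lem:least}
The $n\times n$ matrix $M=(p_j(s_i))_{i,j}$ is invertible. With
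$y=(h(s_i))_{i\le n}$, the unique MD interpolator is $\sum_j(M^{-1}y)_j\,p_j$.
\end{lemma}

\begin{proof}
Let $m=\sum_jc_jp_j$ with $c\in\R^n$, and let $v\ne0$ be any function on
$\Omega$, latent or not, that vanishes on $\U^c$. We claim that
\begin{equation}\label{eq:profile}
\DegP(m)<\DegP(m+v).
\end{equation}
Let $k$ be the degree of $v$. If $k_j=k$, then $u_j$ has no terms of degree
below $k$ and $v$ has none above $k$. Hence
$\ip{p_j}{v^{=k}}=\ip{u_j}{v}$, which is $0$ because $u_j$ and $v$ have disjoint
supports. Since $m^{=k}$ is a combination of these $p_j$, we get
\[
\|(m+v)^{=k}\|^2=\|m^{=k}\|^2+\|v^{=k}\|^2>\|m^{=k}\|^2 .
\]
In degrees above $k$, the functions $m$ and $m+v$ agree. This proves
\eqref{eq:profile}.

If $Mc=0$ with $c\ne0$, then $m$ is non-zero and vanishes on $\U^c$. Taking
$v=-m$ gives $\DegP(m)<\DegP(0)$, which is impossible. So $M$ is invertible.
For $c=M^{-1}y$, the function $m$ is an interpolator, and by \eqref{eq:profile}
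every other interpolator has a larger degree-profile.
\end{proof}

The last lemma says that any interpolator of a certain form is the
infinite-width limit. It allows $K$ to be singular, as happens for polynomial
activations.

\begin{lemma}[Infinite width]\label{lem:width}
Fix $d$. Suppose that $u$ vanishes on $\U$ and that $Ku$ is an interpolator.
Then, almost surely, the model can interpolate for all large $N$, and
$\RF^{d,N}(\U)\to Ku$.
\end{lemma}

\begin{proof}
Let $W$ be the space of all functions on $\Omega$ that vanish on $\U$, and write
$W=Z\oplus W'$ with $Z=W\cap\ker K$. Dropping the $Z$-component of $u$ does not
change $Ku$, so we assume $u\in W'$. The identity
$\ip{Kv}{v}=\E[\ip{\phi}{v}^2]$ shows that $K$ is positive semidefinite, so its
quadratic form is positive definite on $W'$. Applied to a basis of $Z$, the same
identity shows that almost surely every $\phi_i$ is orthogonal to $Z$. Also,
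$K_N\to K$ almost surely, by the strong law of large numbers.

Consider the square linear system, in the unknown $u_N\in W'$,
\begin{equation}\label{eq:system}
\ip{K_Nu_N}{v}=\ip{Ku}{v}\qquad\text{for all }v\in W'.
\end{equation}
With $K$ in place of $K_N$, it is invertible and its solution is $u$. So for
large $N$ it has a solution $u_N$, and $u_N\to u$. Both sides of
\eqref{eq:system} are $0$ for $v\in Z$, so the equality holds for all $v\in W$.
Taking $v$ to be the indicator of a seen point gives $K_Nu_N=Ku=f$ on $\U^c$.

Now $K_Nu_N=\RF(a)$ for $a_i=\ip{\phi_i}{u_N}/\sqrt N$, so the model can
interpolate. If $\RF(a')$ is also an interpolator, then
\[
a\cdot(a'-a)=\ip{u_N}{\RF(a')-\RF(a)}=0,
\]
again because the supports are disjoint. Thus
$\|a'\|_2^2=\|a\|_2^2+\|a'-a\|_2^2$, and $a$ is the shortest interpolating
weight vector. We conclude that $\RF^{d,N}(\U)=K_Nu_N\to Ku$.
\end{proof}

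\begin{proof}[Proof (Theorem~\ref{thm:main})]
Let $q_j=Ku_j/\lambda_{k_j}$. By \eqref{eq:basis} and Lemma~\ref{lem:spectrum},
$q_j$ is latent and
\begin{equation}\label{eq:flat}
q_j=p_j+\sum_{k_j<k\le P}\frac{\lambda_k}{\lambda_{k_j}}\,u_j^{=k}
=p_j+O(1/d).
\end{equation}
So the $n\times n$ matrix $M_d=(q_j(s_i))_{i,j}$ equals $M+O(1/d)$. By
Lemma~\ref{lem:least}, it is invertible for large $d$, and
$M_d^{-1}=M^{-1}+O(1/d)$.

In fact, $M_d$ is invertible for every $d$ allowed in the statement. If
$M_dc=0$, then $u=\sum_jc_ju_j/\lambda_{k_j}$ vanishes on $\U$ and $Ku$ vanishes
on $\U^c$. Hence $0=\ip{Ku}{u}=\sum_{k\le P}\lambda_k\|u^{=k}\|^2$, which forces
$u=0$ and $c=0$.

The function $\sum_j(M_d^{-1}y)_j\,q_j$ is an interpolator, and it has the form
$Ku$ with $u$ vanishing on $\U$. By Lemma~\ref{lem:width}, almost surely the
model can interpolate for all large $N$, and $\RF^{d,N}(\U)$ converges to this
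function. By Lemma~\ref{lem:least}, its difference from the MD interpolator is
\[
\epsilon_d=\sum_j(M_d^{-1}y)_j\,q_j-\sum_j(M^{-1}y)_j\,p_j
=O(\|h\|_\infty/d),
\]
which is deterministic and latent. For a given $P$ there are finitely many sets
$\U^*$, so the constants can be chosen to depend only on $P$ and $\sigma$.
\end{proof}

\subsection{Proofs for the Remarks}

\begin{proof}[Proof (Remark~\ref{rem:assumptions})]
Continuity was used only for measurability, and (A1) only through the second
moment. The estimate $\lambda_k=\Theta(d^{-k})$ was used only to bound the
ratios in \eqref{eq:flat}. These ratios are at most $\rho_d$ once $\rho_d\le1$.
\end{proof}

\begin{proof}[Proof (Remark~\ref{rem:sharp})]
Sufficiency is Remark~\ref{rem:assumptions}. For the converse, fix $k<P$ and
take $f=\chi_{[k+1]}$ and $\U=\{x_{k+1}=-1\}$. The functions
$\chi_T\cdot(1+x_{k+1})$ with $T\subseteq[P]\setminus\{k+1\}$, suitably ordered,
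form an echelon basis with lowest-degree parts $\chi_T$. By
Lemma~\ref{lem:least}, the MD interpolator is $\chi_{[k]}$. Applying
Lemma~\ref{lem:width} to
$u=(\chi_{[k]}+\chi_{[k+1]})/(\lambda_k+\lambda_{k+1})$ shows that the model
converges to
\[
Ku=\frac{\lambda_k\chi_{[k]}+\lambda_{k+1}\chi_{[k+1]}}{\lambda_k+\lambda_{k+1}},
\qquad\text{so that}\qquad
\|\epsilon_d\|_\infty=\frac{2\lambda_{k+1}}{\lambda_k+\lambda_{k+1}} .
\]
This tends to $0$ only if $\lambda_{k+1}/\lambda_k\to0$. For a strongly
expressive $\sigma$, it is $\Theta(1/d)$ by Lemma~\ref{lem:spectrum}.
\end{proof}

\end{document}
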